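# Lyapunov exponents from the Koopman spectra of analytic kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational formula relating Lyapunov exponents to the Koopman spectrum is established for real-analytic flows in finite dimension with a compactly supported invariant measure. The Koopman spectral measure of an analytic kernel $k$ decays exponentially, on a frequency scale $\omega(k)$. We minimize this scale over the kernels whose feature map is an embedding. For a volume-preserving flow on a closed manifold, $\pi\inf_k\omega(k)$ equals the largest modulus of a Lyapunov exponent over all orbits. If the infimum also runs over analytic time changes of mean one, then for every absolutely continuous ergodic measure it equals the largest modulus of the exponents of that measure. The nearly optimal kernels come from holomorphic functions on a Stein domain built from the flow.

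For an arbitrary ergodic measure we prove the entropy inequality $h\le\sum_i\min\{\lambda_i^+,\pi\omega(k)\}$, which gives $\lambda_1\le\pi\omega(k)$ for SRB measures. For the SRB measure of a hyperbolic attractor in $\mathbb R^d$ with one-dimensional stable bundle, not reduced to one orbit, the infimum over kernels is a growth rate of the pluricomplex Green function of the attractor.

## 1. Introduction

The time over which a chaotic flow can be forecast is governed by its Lyapunov exponents, which are defined through the tangent linear dynamics. Much of data-driven modelling works instead with the Koopman operator $U_tf=f\circ\Phi_t$ [1, 2], whose spectrum can be estimated from observations, often by kernel methods [3]. It is natural to ask whether the exponents can be recovered from this spectrum.

Dufée, Hug, Mémin and Tissot [4] take up this question for ensemble forecasting. They represent the Koopman generator in reproducing kernel Hilbert spaces adapted to the dynamics, and estimate the Lyapunov exponent by the largest modulus of its eigenvalues. Such a rule cannot hold literally. An irrational linear flow on a torus has arbitrarily large eigenfrequencies and zero exponents. Moreover, the unitary group alone does not contain the answer: the geodesic flow of a hyperbolic surface and the same flow run twice as fast are unitarily equivalent. A correct formula must therefore involve the regularity of the observables.

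There is long-standing evidence that analyticity is the relevant regularity. Power spectra of analytic flows decay exponentially, at a rate fixed by singularities in complex time [5]. Sigeti [6] proposed, on numerical grounds, a relation between this rate and the positive Lyapunov exponents. Cheskidov, Jolly and Van Vleck [7] supported one side of it by bounding a rate of volume distortion in terms of the inverse radius of analyticity. For classical spin systems, Parker, Cao, Avdoshkin, Scaffidi and Altman [8] derived, under a growth hypothesis on Lanczos coefficients, a mean-square version of the bound $\lambda\le\pi\omega$, where $\omega$ is the decay scale of the spectrum. The same constant appears in the restriction that negative curvature puts on the radius of a Grauert tube [9]. For one-parameter subgroups of semisimple Lie groups, the optimal strip of analyticity is known from the work of Krötz and Stanton [10] and Beltiţă and Neeb [11].

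Outside the homogeneous setting, these results bound instability by spectral decay but give no converse. In this study we prove the converse for every finite-dimensional analytic flow on a compact invariant set: there are analytic coordinates in which $\pi\omega$ exceeds the largest modulus of the exponents by as little as we wish. Together with matching lower bounds, this gives exact formulas in the conservative case. In this sense the proposal of [4] becomes correct once the largest frequency is replaced by $\pi$ times the decay scale and the kernel is optimized. We also obtain a spectral form of Ruelle's inequality, valid for every ergodic measure, and an exact formula on a class of strange attractors. No result of [4] is used in the proofs.

Several ingredients are classical. The conformal resummation of trajectories is due to Poincaré [12], and the control of entropy by polynomial degree follows an idea of Gromov [13]. Our time change is a variant of Parry's synchronization [14]. The cosine profile of our Stein domain is suggested by the worm domain of Diederich and Fornæss [15].

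Sections 2 and 3 introduce the spectral and dynamical quantities. The main results are stated and proved in Section 4, and Section 5 gives their meaning for ensemble methods. Two appendices contain the potential theory.

## 2. Analytic kernels and their spectral measures

Throughout, $M\subset\mathbb R^q$ is an embedded real-analytic submanifold of dimension $d\ge1$, for instance an open set. We consider an analytic vector field $Z$ on $M$, its local flow $\Phi_t$, and an invariant probability measure $\mu$ whose support $\Omega$ is a compact invariant set.

Near $\Omega$, the manifold $M$ is the set of real points of a complex submanifold $M_{\mathbb C}\subset\mathbb C^q$, to which $Z$ extends holomorphically. We write $S_\tau=\{t\in\mathbb C:|\operatorname{Im}t|<\tau\}$ and abbreviate plurisubharmonic to psh. The letters $c,C$ denote positive constants that may change from line to line.

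**Definition 1 (Admissible kernel).** A kernel $k(x,y)=\langle f(x),f(y)\rangle_H$, with $H$ a real separable Hilbert space, is *admissible* if

- the feature map $f$, defined near $\Omega$ in $M$, extends holomorphically to a neighbourhood of $\Omega$ in $M_{\mathbb C}$;
- $f$ is injective on $\Omega$, and $Df(x)$ is injective for every $x\in\Omega$.

The linear kernel $x\cdot y$ and the Gaussian kernel $e^{-|x-y|^2}$ are admissible. The latter has the entire feature map $y\mapsto e^{-y\cdot y}\big(\sqrt{2^n/n!}\;y^{\otimes n}\big)_{n\ge0}$.

The Koopman group is unitary on $L^2(\mu;H_{\mathbb C})$. Hence there is a finite positive measure $\rho_k$ on $\mathbb R$ such that
$$
\int k(\Phi_tx,x)\,\mu(dx)=\langle U_tf,f\rangle=\int e^{i\xi t}\rho_k(d\xi).
$$

**Definition 2 (Spectral scale).** We set
$$
\omega(k)=\inf\Big\{w>0:\int e^{|\xi|/w}\rho_k(d\xi)<\infty\Big\},\qquad
\chi(\mu)=\pi\inf_{k\text{ admissible}}\omega(k).
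$$

**Lemma 1 (Spectral decay and strips).** *If $a>\pi\omega(k)$, then $t\mapsto U_tf$ extends to a bounded holomorphic map $S_{\pi/(2a)}\to L^2(\mu;H_{\mathbb C})$. Conversely, if it extends holomorphically to $S_\tau$, then $\pi\omega(k)\le\pi/(2\tau)$.*

*Proof.* The first assertion follows from the spectral theorem. For the second, let $F$ be the extension and apply the spectral projection onto $[-N,N]$. The identity theorem gives $\int_{-N}^Ne^{-2s\xi}\rho_k(d\xi)\le\|F(is)\|^2$ for $|s|<\tau$. Now let $N\to\infty$. ∎

The flow exists for a short complex time, uniformly on $\Omega$, so $\omega(k)$ is always finite.

**Remark 1 (Finite-dimensional feature maps).** The orthogonal projections of $f$ onto the first $p$ vectors of an orthonormal basis of $H$ converge to $f$ in $C^1$ near $\Omega$. They are therefore admissible for large $p$, and their spectral measures are dominated by $\rho_k$. In lower bounds for $\chi$ we may thus assume $H=\mathbb R^p$.

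## 3. Growth rates of the dynamical system

When $\mu$ is ergodic, we denote its Lyapunov exponents by $\lambda_1\ge\dots\ge\lambda_d$ and its Kolmogorov–Sinai entropy by $h(\mu)$. For any $\mu$, the *uniform exponent* is
$$
\Lambda=\lim_{t\to+\infty}\frac1t\log\max_{x\in\Omega,\ \pm}\|D\Phi_{\pm t}(x)\|\ \ge0 .
$$
It is the largest modulus of a Lyapunov exponent among all ergodic measures on $\Omega$ [16].

**Definition 3 (Clocks).** A *clock* is a positive analytic function $\sigma$ near $\Omega$ with $\int\sigma\,d\mu=1$. The flow $\Phi^\sigma$ of $Z/\sigma$ preserves $\sigma\mu$. We denote by $\chi^*(\mu)$ the infimum, over all clocks, of $\chi(\sigma\mu)$ computed for $\Phi^\sigma$.

Clearly $\chi^*\le\chi$. For ergodic $\mu$, a clock preserves ergodicity and the exponents, because the ratio of the two times tends to one almost everywhere. It preserves the entropy by Abramov's formula [17].

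Expansion rates can be read in the complexification. An analytic chart $\gamma$ satisfies $\operatorname{Im}\gamma(x+iy)=D\gamma(x)y+O(|y|^2)$. Applying the same expansion to $\Phi_t\circ\gamma$ gives, for real $t$,
$$
\limsup_{z\to\Omega,\ \operatorname{Im}z\neq0}\frac{|\operatorname{Im}\Phi_tz|}{|\operatorname{Im}z|}=\max_{x\in\Omega}\|D\Phi_t(x)\|. \tag{1}
$$
On a fractal set, $|\operatorname{Im}z|$ has to be replaced by a function that also detects the gaps of $\Omega$.

**Definition 4 (Gauge).** A *gauge* is a continuous psh function $G\ge0$ near $\Omega$ in $M_{\mathbb C}$ that vanishes exactly on $\Omega$, has compact sublevel sets $\{G\le r\}$ for small $r$, and satisfies the following for some $C_0,\kappa>0$.

- **(G1)** $G\le C_0\operatorname{dist}(\cdot,\Omega)^\kappa$ near $\Omega$.
- **(G2)** For all small $r$: if $\varphi$ is psh on $\{G<r\}$, $\varphi\le1$ there, and $\varphi\le0$ on $\Omega$, then $\varphi\le C_0G/r$.

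Its exponent is
$$
\Lambda_G=\limsup_{|t|\to\infty}\frac1{|t|}\log^+\limsup_{z\to\Omega,\ z\notin\Omega}\frac{G(\Phi_tz)}{G(z)}.
$$

Appendix A verifies two examples. If $\Omega=M$ is a closed manifold, then $|\operatorname{Im}z|$ is a gauge, and its exponent is $\Lambda$ by (1). If $M$ is open in $\mathbb R^d$, the pluricomplex Green function
$$
G_\Omega(z)=\sup\Big\{\frac{\log^+|P(z)|}{\deg P}:\ P\text{ a nonconstant polynomial},\ \max_\Omega|P|\le1\Big\}
$$
is a gauge as soon as it satisfies (G1).

Some statements require the mass condition
$$
\mu(B(x,r))\ge c\,r^\beta\qquad(x\in\Omega,\ 0<r\le1) \tag{M}
$$
for some $c,\beta>0$. It holds for a positive continuous density on a closed manifold.

## 4. Lyapunov exponents and the Koopman spectrum

**Theorem 1 (Variational principle).** *In the setting of Section 2, the following hold.*

1. *$\chi(\mu)\le\Lambda$. If $\mu$ is ergodic, then $\chi^*(\mu)\le\max_i|\lambda_i|$.*
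2. *If $\Omega=M$ is a closed manifold and (M) holds, then*
$$\chi(\mu)=\Lambda .$$
3. *If $\mu$ is ergodic and absolutely continuous with respect to volume on $M$, then*
$$\chi^*(\mu)=\max_i|\lambda_i| .$$

*These statements remain true if the infima are restricted to the kernels $f(x)\cdot f(y)$, or to the kernels $e^{-|f(x)-f(y)|^2}$, where $f$ is an analytic embedding of a neighbourhood of $\Omega$ into some $\mathbb R^p$.*

Part 2 needs no ergodicity, and neither equality needs hyperbolicity. Part 3 applies to any ergodic component of positive volume on a compact regular energy level of an analytic Hamiltonian. In that case $\max_i|\lambda_i|=\lambda_1$.

**Theorem 2 (Spectral Ruelle inequality).** *In the setting of Section 2, every ergodic $\mu$ satisfies*
$$
h(\mu)\le\sum_{i=1}^d\min\{\lambda_i^+,\ \chi^*(\mu)\}. \tag{2}
$$
*If moreover $h(\mu)=\sum_i\lambda_i^+$, as is the case for SRB measures [18], then $\lambda_1\le\chi^*(\mu)\le\pi\omega(k)$ for every admissible kernel $k$.*

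**Theorem 3 (Strange attractors).** *Let $M$ be open in $\mathbb R^d$. If $\mu$ satisfies (M) and $G_\Omega$ satisfies (G1), then*
$$\chi(\mu)=\Lambda_{G_\Omega}.$$
*Both hypotheses hold for the SRB measure of a transitive hyperbolic attractor that has a one-dimensional stable bundle and is not a single orbit.*

**Remark 2 (Sharpness).** The geodesic flow of a closed hyperbolic $(n+1)$-manifold, with Liouville measure, has $n$ exponents equal to $1$ and entropy $n$. Theorem 1 gives $\chi=\chi^*=1$. So $\chi^*$ cannot be replaced in (2) by a smaller multiple of itself, whatever the unstable dimension.

**Remark 3 (Analyticity is needed).** Let $f$ embed a closed manifold $M$. For small $\varepsilon$, the average $\varepsilon^{-1}\int e^{-\pi t^2/\varepsilon^2}f\circ\Phi_t\,dt$ is a $C^\infty$ embedding whose spectral measure has Gaussian tails. The infimum of $\omega(k)$ over $C^\infty$ kernels is therefore always zero.

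We first construct the kernels and deduce the upper bounds. The lower bounds follow in Sections 4.3–4.5.

### 4.1. Construction of kernels adapted to the flow

**Proposition 1 (Coordinates with a wide strip).** *Let $a,R>0$ and $0<\tau<\pi/(2a)$. Let $V$ be a continuous psh function on an open set $X\supset\Omega$ of $M_{\mathbb C}$. Assume that*

1. *$V\le0$ on $\Omega$;*
2. *$K=\{V\le1\}$ is compact, and $\Phi_v(K)\subset X$ for all real $|v|\le R$;*
3. *$V\circ\Phi_{\pm R}<\cosh(aR)\cos(a\tau)$ on $K$.*

*Then there is an analytic embedding $f$ of a neighbourhood of $\Omega$ in $M$ into some $\mathbb R^p$ such that $f(\Phi_tx)$ extends to a continuous function of $(x,t)\in\Omega\times S_\tau$, holomorphic in $t$. The linear and Gaussian kernels in the coordinates $f$ satisfy $\pi\omega(k)\le\pi/(2\tau)$.*

*Proof.* **Step 1: a complex manifold containing the strips.** Let $\mathbb T=\mathbb R/\mathbb Z$ and $Y=M_{\mathbb C}\times\mathbb T\times\mathbb R$, with points $(w,u,s)$. For $u_0\in\mathbb R$ and $t=u+is$ with $u$ near $u_0$, use the local parametrization
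$$
\Psi_{u_0}(z,t)=(\Phi_{u-u_0}z,\ u,\ s).
$$
Only real flow times occur. The transition maps have the form $(z,t)\mapsto(\Phi_vz,t+n)$, with $v\in\mathbb R$ and $n\in\mathbb Z$ constant, so they are holomorphic. This makes $Y$ a complex manifold.

In this structure, the rotations $u\mapsto u+\theta$, the function $e^{2\pi it}$ and the embedding $w\mapsto(w,0,0)$ are holomorphic. For each $x\in\Omega$, so is the curve
$$
u+is\longmapsto(\Phi_ux,u,s), \tag{3}
$$
since $z$ is constant along it in each chart.

**Step 2: a pseudoconvex domain.** For $w\in K$ and $|s|\le\tau$, put
$$
\psi(w,s)=\max_{|v|\le R}\big\{V(\Phi_vw)-\cosh(av)\cos(as)\big\},
$$
and let
$$
D=\{(w,u,s):\ w\in K,\ |s|<\tau,\ \psi(w,s)<0\}.
$$
The term $v=0$ shows that $V(w)<1$ on $D$, so $D$ is open in $Y$. It is invariant under rotations. By assumption 1, it contains $\Omega\times\mathbb T\times(-\tau,\tau)$.

By assumption 3 and compactness, the two terms $v=\pm R$ are at most $-2\delta$ for some $\delta>0$. We claim that $\tilde\psi=\max(\psi,-\delta)$ is psh on $D$. It is continuous, so it suffices to find near each point $(w_0,u_0,s_0)$ a psh minorant that agrees with $\tilde\psi$ at that point. Such a minorant yields the sub-mean value inequality on small circles.

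If $\psi(w_0,s_0)\le-\delta$, take the constant $-\delta$. Otherwise the maximum is attained at some $v_0\in(-R,R)$. In the chart $\Psi_{u_0}$, the choice $v=v_0-(u-u_0)$ gives the minorant
$$
V(\Phi_{v_0}z)-\operatorname{Re}\cosh\big(a(v_0+u_0-t)\big).
$$
This is a psh function of $z$ plus a harmonic function of $t$, which proves the claim.

**Step 3: $D$ is Stein.** The functions $-\log(-\tilde\psi)$ and $-\log(\tau^2-s^2)$ are psh and bounded below on $D$. Since $K$ is compact, their sum has compact sublevel sets.

In the chart $\Psi_{u_0}$ at $u=u_0$, the Levi form of $|w|^2$ is
$$
|\delta z|^2+O(|\delta z|\,|\delta t|+|\delta t|^2),
$$
uniformly for $w\in K$. That of $s^2$ is $\frac12|\delta t|^2$. Hence $|w|^2+Cs^2$ is strictly psh on $D$ for large $C$. Adding it to the previous sum gives a continuous strictly psh exhaustion of $D$.

A complex manifold with such an exhaustion is Stein, by Grauert's theorem in the form given by Narasimhan [19]. A Stein manifold embeds holomorphically in a complex Euclidean space [20, Chapter V]. Let $F:D\to\mathbb C^{p'}$ be such an embedding.

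**Step 4: removal of the variable $u$.** For $n\in\mathbb Z$, average $e^{-2\pi int}F$ over the rotations. The result $g_n(w,s)$ is holomorphic on $D$ and independent of $u$. Moreover $g_n(w,0)$ is the $n$-th Fourier coefficient of the smooth function $u\mapsto F(w,u,0)$. Therefore
$$
\sum_{|n|\le N}g_n(\cdot,0)\longrightarrow F(\cdot,0,0)\quad\text{in }C^1\text{ near }\Omega .
$$
Fix $N$ so large that, with $g=\sum_{|n|\le N}g_n$, the map $g(\cdot,0)$ is an embedding near $\Omega$. By (3), for $x\in\Omega$ the function
$$
g_x(u+is)=g(\Phi_ux,s)
$$
is holomorphic on $S_\tau$. It equals $g(\Phi_tx,0)$ for real $t$.

Let $f$ be the restriction of $(\operatorname{Re}g(\cdot,0),\operatorname{Im}g(\cdot,0))$ to $M$. The required extensions are $\frac12\big(g_x(t)+\overline{g_x(\bar t)}\big)$ and $\frac1{2i}\big(g_x(t)-\overline{g_x(\bar t)}\big)$. The last assertion follows from Lemma 1, because the linear and Gaussian feature maps are entire. ∎

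### 4.2. Proof of the upper bounds (Theorem 1, part 1)

**The uniform exponent.** Let $a>\Lambda$ and $0<\tau<\pi/(2a)$. For large $R$, the number $L=\max_{\Omega,\pm}\|D\Phi_{\pm R}\|$ satisfies
$$
L+3<\cosh(aR)\cos(a\tau).
$$
Using (1), choose open sets $\Omega\subset X_0\Subset X\Subset M_{\mathbb C}$ such that $\Phi_v(X_0)\subset X$ for $|v|\le R$ and
$$
|\operatorname{Im}\Phi_{\pm R}w|\le(L+1)|\operatorname{Im}w|\qquad(w\in X_0).
$$
By the Weierstrass theorem there is a real polynomial $P$ with $P<0$ on $\Omega$, $P>2$ on $(\overline X\setminus X_0)\cap\mathbb R^q$, and $P<3$ on $\overline X\cap\mathbb R^q$. Set
$$
V(w)=\max\{|\operatorname{Im}w|/\varepsilon,\ \operatorname{Re}P(w)\}.
$$
This function is psh and vanishes on $\Omega$. For small $\varepsilon$, compactness gives $K=\{V\le1\}\subset X_0$, so $K$ is compact. It also gives $V\circ\Phi_{\pm R}\le\max(L+1,3)$ on $K$. Proposition 1 yields $\chi(\mu)\le\pi/(2\tau)$. Letting $\tau\uparrow\pi/(2a)$ and $a\downarrow\Lambda$ proves $\chi(\mu)\le\Lambda$.

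**The exponents of $\mu$.** Let $\mu$ be ergodic and $\ell=\max_i|\lambda_i|$. The continuous functions
$$
A_t(x)=\log\max\{\|D\Phi_t(x)\|,\ \|D\Phi_t(x)^{-1}\|\}\ge0
$$
are subadditive, and $t^{-1}\int A_t\,d\mu\to\ell$. Given $\varepsilon>0$, choose $T$ with $T^{-1}\int A_T\,d\mu<\ell+\varepsilon$. Then choose a real polynomial $P$ with $A_T/T<P<A_T/T+\varepsilon$ on $\Omega$.

Cut an orbit segment into blocks of length $T$, apply subadditivity, and average over the position of the first block. This gives
$$
\log\|D\Phi_t(x)\|\le C+\Big|\int_0^tP(\Phi_vx)\,dv\Big|\qquad(x\in\Omega,\ t\in\mathbb R). \tag{4}
$$
Take the clock $\sigma=P/\int P\,d\mu$. Then $\Phi^\sigma_sx=\Phi_tx$, where $t=t(s,x)$ solves $\int_0^t\sigma(\Phi_vx)\,dv=s$. Differentiation gives
$$
D\Phi_s^\sigma(x)=D\Phi_t(x)-\frac{Z(\Phi_tx)}{\sigma(\Phi_tx)}\otimes\int_0^td\sigma(\Phi_vx)\,D\Phi_v(x)\,dv .
$$
By (4), $\|D\Phi^\sigma_s\|\le C(1+|s|)e^{(\ell+2\varepsilon)|s|}$ on $\Omega$. The bound already proved, applied to $\Phi^\sigma$, gives $\chi(\sigma\mu)\le\ell+2\varepsilon$. Hence $\chi^*(\mu)\le\ell$. ∎

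### 4.3. Poincaré's expansion of the feature map

Let $f$ be an admissible feature map with values in $\mathbb R^p$, and let $a>0$. The map $\zeta=\tanh(at/2)$ sends $S_{\pi/(2a)}$ conformally onto the unit disc, and
$$
1-|\zeta|\ge e^{-a|t|}\qquad(t\in\mathbb R). \tag{5}
$$
For small complex $t$, and for $z$ in a fixed neighbourhood $\mathcal N$ of $\Omega$ in $M_{\mathbb C}$, expand
$$
f(\Phi_tz)=\sum_{n\ge0}c_n(z)\,\zeta^n. \tag{6}
$$
The coefficients are holomorphic on $\mathcal N$ and real on $M$. Cauchy's estimate on a small circle gives
$$
|c_n|\le e^{C(n+1)}\quad\text{on }\mathcal N. \tag{7}
$$

**Lemma 2 (Truncation).** *Let $a>\pi\omega(k)$. Then $\|c_n\|_{L^2(\mu)}\le C$, and for real $t$ the partial sums $f_{N,t}=\sum_{n<N}c_n\zeta^n$ satisfy*
$$
\|U_tf-f_{N,t}\|_{L^2(\mu)}\le Ce^{a|t|}\exp\big(-Ne^{-a|t|}\big).
$$

*Proof.* By Lemma 1, $U_tf$ is a bounded holomorphic function of $\zeta$ in the unit disc, with values in $L^2$. Its Taylor coefficients are the $c_n$, which are therefore bounded in $L^2$. Sum the geometric tail using (5). ∎

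### 4.4. The exact formula for a gauge

**Proposition 2 (Gauge formula).** *If $G$ is a gauge and (M) holds, then $\chi(\mu)=\Lambda_G$.*

*Proof.* For the upper bound, let $a>\Lambda_G$ and $0<\tau<\pi/(2a)$. For large $R$ we have $G\circ\Phi_{\pm R}\le LG$ near $\Omega$, with $L<\cosh(aR)\cos(a\tau)$. Proposition 1 applies to $V=G/\varepsilon$ for small $\varepsilon$. Hence $\chi(\mu)\le\Lambda_G$.

For the lower bound, fix an admissible $f$ with values in $\mathbb R^p$, and numbers $a>a_0>\pi\omega(k)$. Choose $r_0$ so small that (G2) holds for $r\le r_0$ and that (7) holds on $\{G<r_0\}$ for both $a_0$ and $a$. In either expansion, put $m_n=\max\{1,\max_\Omega|c_n|\}$. Applying (G2) to $\log(|c_n|/m_n)/(C(n+1))$ gives
$$
|c_n|\le m_n\,e^{C(n+1)G}\quad\text{on }\{G<r_0\}. \tag{8}
$$

**Step 1: a uniform strip.** Use the expansion with parameter $a_0$. By (8) and (G1), $|c_n|\le Cm_n$ within distance $\delta_n=c(n+1)^{-1/\kappa}$ of $\Omega$. If $m_n>1$, Cauchy's estimate shows that $|c_n|\ge m_n/2$ on a ball of radius $c\delta_n$ centred in $\Omega$. Condition (M) and Lemma 2 then give $m_n\le C\delta_n^{-\beta/2}$.

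Thus $m_n$ grows at most polynomially. The series (6) converges on compact subsets of the disc, uniformly for $x\in\Omega$, and extends $t\mapsto f(\Phi_tx)$ to $S_{\pi/(2a_0)}$. These extensions are uniformly bounded on the segment $\operatorname{Re}t=0$, $|\operatorname{Im}t|\le\pi/(2a)$. Replacing $x$ by $\Phi_ux$ shows that they are uniformly bounded on all of $S_{\pi/(2a)}$.

**Step 2: extension in the initial condition.** Now use the expansion with parameter $a$. Step 1 gives $m_n\le C$. Fix a real $t$. By (5) and (8), if $c$ is small and $r_t=ce^{-a|t|}$, the series (6) converges on $\{G<r_t\}$. Its sum $f_t$ is holomorphic, satisfies $|f_t|\le Ce^{a|t|}$, and equals $f\circ\Phi_t$ on $\Omega$.

This equality extends to a complex neighbourhood of $\Omega$. Indeed, for small $r$ we have $|f_t-f\circ\Phi_t|\le1$ on $\{G<r\}$. Apply (G2) to $1+\varepsilon\log|f_t-f\circ\Phi_t|$ and let $\varepsilon\to0$. The difference vanishes wherever $G<\min(r,r/C_0)$.

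**Step 3: growth of the gauge.** An analytic tubular neighbourhood of the image of $f$ provides a left inverse $\varpi$ of $f$. It extends holomorphically to a neighbourhood $\mathcal O$ of $f(\Omega)$ in $\mathbb C^p$, and we may assume $\varpi(\mathcal O)\subset\{G<r_0\}$.

Compact subsets of $\mathbb R^p$ are polynomially convex. So there are finitely many polynomials $P_j$ with $|P_j|\le1$ on $f(\Omega)$ and $\{\max_j|P_j|\le2\}\subset\mathcal O$. The psh function $\log\max_j|P_j\circ f_t|$ is nonpositive on $\Omega$ and at most $C(1+|t|)$ on $\{G<r_t\}$. By (G2),
$$
f_t(\{G<r_t'\})\subset\mathcal O,\qquad r'_t=\frac{c\,r_t}{1+|t|}.
$$
Apply (G2) once more, to $r_0^{-1}\,G\circ\varpi\circ f_t$ on $\{G<r_t'\}$. Since $\varpi\circ f_t=\Phi_t$ near $\Omega$, we obtain
$$
G(\Phi_tz)\le C(1+|t|)\,e^{a|t|}\,G(z)
$$
for $z$ near $\Omega$, with $C$ independent of $t$. Hence $\Lambda_G\le a$, and so $\Lambda_G\le\chi(\mu)$. ∎

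Proposition 2 and Appendix A prove part 2 of Theorem 1 and the formula in Theorem 3. The statement on hyperbolic attractors is proved in Appendix B.

### 4.5. Proof of Theorem 2 and of Theorem 1, part 3

Clocks preserve the entropy and the exponents, so it suffices to prove (2) with $\chi$ in place of $\chi^*$. An ergodic flow has an ergodic time-$t_0$ map for some $t_0>0$ [21]. After rescaling time, we assume that $T=\Phi_1$ is ergodic. Cutting off $Z$ away from $\Omega$ and doubling a compact neighbourhood lets us regard $T$ as a $C^\infty$ diffeomorphism of a closed manifold, analytic near $\Omega$.

Fix an admissible $f=(f_1,\dots,f_p)$ and $a>\pi\omega(k)$. Let $m$ be the number of exponents larger than $a$. We must show that
$$
h(\mu)\le ma+\sum_{i>m}\lambda_i^+. \tag{9}
$$
For $m=0$ this is Ruelle's inequality [22]. Assume $m\ge1$, and let $W(x)$ be the $m$-dimensional strong unstable manifold associated with $\lambda_1,\dots,\lambda_m$. We use two published results.

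- **Ledrappier–Young** [23, Theorem C′ and §§7, 9]. There is a measurable partition $\eta$ subordinate to $W$, with $T^{-1}\eta$ finer than $\eta$, such that $h_W=H(T^{-1}\eta\mid\eta)$ satisfies $h_W\le h(\mu)\le h_W+\sum_{i>m}\lambda_i^+$.
- **Warren** [24]. A family of $L\ge m$ real polynomials of degree at most $\Delta\ge1$ in $m$ variables has at most $(4e\Delta L/m)^m$ sign patterns in $\{-,+\}^L$.

It remains to show that $h_W\le ma$. Let $\mu_x$ be the conditional measures on the atoms of $\eta$.

**Step 1: the leaves are analytic.** Apply the stable manifold theorem [25] to the holomorphic extension of $T^{-1}$. At almost every point it gives a local strong unstable manifold of real dimension $2m$, whose tangent vectors are characterized by their rate of decay under $DT^{-n}$. These maps are complex linear, so the tangent spaces are complex and the manifold is a complex submanifold. Its germ is invariant under conjugation, and its real points form the local leaf of $W$.

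Consequently, for almost every $x$, the measure $\mu_x$ is carried by countably many cubes $\gamma([-1,1]^m)\subset W(x)$. Each $\gamma$ can be taken holomorphic near the closed polydisc of radius $2$, with values in $\mathcal N$.

**Step 2: reduction to a finite partition.** Call $\theta\in\mathbb R$ *good* if
$$
\sum_{i\le p}\ \sum_{n\ge1}n\,\mu\big(|f_i-\theta|\le n^{-3}\big)<\infty .
$$
The integral of this sum over $\theta$ is finite, so there is a dense sequence of good numbers. Consider the finite partitions $\mathcal P$ generated by the sets $\{f_i>\theta\}$, with $\theta$ among the first terms of this sequence. As $f$ is injective, they increase to the partition of $\Omega$ into points. Since $h_W<\infty$, for any $\varepsilon>0$ one of them satisfies $H(T^{-1}\eta\mid\eta\vee\mathcal P)<\varepsilon$.

Write $\mathcal P^n=\bigvee_{j=0}^{n-1}T^{-j}\mathcal P$. The chain rule gives
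$$
\begin{aligned}
nh_W=H(T^{-n}\eta\mid\eta)&\le H(\mathcal P^n\mid\eta)+\sum_{j=0}^{n-1}H(T^{-j-1}\eta\mid T^{-j}\eta\vee T^{-j}\mathcal P)\\
&\le H(\mathcal P^n\mid\eta)+n\varepsilon .
\end{aligned} \tag{10}
$$

**Step 3: counting itineraries.** Let $b>a$ and $N=\lceil e^{bn}\rceil$. Let $B_n$ be the set of $y$ for which, at some time $0\le j<n$, one of the following holds:

- $|f(T^jy)-f_{N,j}(y)|>n^{-3}/2$;
- some $f_i(T^jy)$ lies within $n^{-3}$ of a threshold $\theta$ of $\mathcal P$.

By Lemma 2, Chebyshev's inequality and the choice of thresholds, $\sum_n\mu(B_n)<\infty$. Hence $\mu_x(B_n)\to0$ for almost every $x$.

Fix such an $x$ and a cube $\gamma$ from Step 1. By (7), $|f_{N,j}\circ\gamma|\le e^{CN}$ on the polydisc of radius $2$. Its Taylor polynomial $Q_j$ of degree $C'N$, for a large constant $C'$, therefore approximates it within $e^{-N}$ on $[-1,1]^m$. For large $n$ this error is less than $n^{-3}/2$.

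It follows that if $y=\gamma(v)\notin B_n$, each number $Q_{j,i}(v)-\theta$ is nonzero and has the sign of $f_i(T^jy)-\theta$. These signs determine the atom of $\mathcal P^n$ containing $y$. By Warren's theorem, the part of the cube outside $B_n$ meets at most $(Cne^{bn})^m$ atoms.

Given $\delta>0$, take $J$ cubes whose union has $\mu_x$-measure at least $1-\delta$. Then
$$
H_{\mu_x}(\mathcal P^n)\le\log2+\log\big(J(Cne^{bn})^m\big)+\big(\delta+\mu_x(B_n)\big)\,n\log|\mathcal P| .
$$
Since $\delta$ is arbitrary, $\limsup_n n^{-1}H_{\mu_x}(\mathcal P^n)\le mb$ for almost every $x$. These quotients are bounded by $\log|\mathcal P|$, so Fatou's lemma and (10) give $h_W\le mb+\varepsilon$. Letting $b\downarrow a$ and $\varepsilon\downarrow0$ proves (9), and hence (2).

If $h(\mu)=\sum_i\lambda_i^+$, then (2) forces $\lambda_i^+\le\chi^*(\mu)$ for every $i$. This completes the proof of Theorem 2. ∎

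Finally, an absolutely continuous ergodic measure satisfies Pesin's entropy formula for both $T$ and $T^{-1}$ [26]. Time reversal leaves $\chi^*$ unchanged. Theorem 2 thus gives $\max_i|\lambda_i|\le\chi^*(\mu)$, and part 1 gives the reverse inequality. All the upper bounds were obtained with the kernels of Proposition 1, so the proof of Theorem 1 is complete. ∎

## 5. Application to ensemble methods

The spatially discretized quasi-geostrophic model of [4] is an ordinary differential equation with a quadratic vector field, and the linear and Gaussian kernels on its states are admissible. Theorem 2 applies to each of its compactly supported ergodic measures, with the same constant $\pi$ at every resolution. The scale $\omega(k)$ has two expressions that are suited to an ensemble sampling the invariant measure.

**Corollary 1 (Lyapunov times).** *Let $\mu$ be ergodic with $h(\mu)=\sum_i\lambda_i^+$, and let $k$ be admissible with feature map $f$. Let $E(W)=\rho_k(\{|\xi|>W\})$ be the mean-square error made by discarding the Koopman frequencies of $f$ above $W$. Then*
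$$
\lambda_1\le\pi\limsup_{W\to\infty}\frac{W}{\log(1/E(W))}
=\pi\limsup_{n\to\infty}\left(\frac1{(2n)!}\int\|Z^nf\|^2\,d\mu\right)^{1/(2n)},
$$
*where $Z^nf$ is the $n$-th derivative of $f$ along the vector field.*

*Proof.* Both upper limits equal $\omega(k)$. For the first, this is the usual relation between tails and exponential moments. For the second, use $\int\|Z^nf\|^2d\mu=\int\xi^{2n}\rho_k(d\xi)$ and expand $\int\cosh(s\xi)\rho_k(d\xi)$ in powers of $s$. Now apply Theorem 2. ∎

Under these hypotheses, and when $\lambda_1>0$, every admissible kernel gives a lower bound $1/(\pi\omega(k))$ on the Lyapunov time $1/\lambda_1$. The second expression involves only the vector field, the kernel and the invariant measure. In the situation of Theorem 1, part 3, with $\lambda_1\ge|\lambda_d|$, optimizing the kernel and the clock makes the bound exact in the limit. These statements are asymptotic and include no finite-sample error estimate.

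## 6. Concluding remarks

The Koopman group does not determine the Lyapunov exponents. For a volume-preserving analytic flow on a closed manifold, however, it determines the uniform exponent once one knows which observables are analytic embeddings. Allowing analytic clocks recovers the largest modulus of the exponents of any absolutely continuous ergodic measure.

For a general ergodic SRB measure we have obtained only the bounds $\lambda_1\le\chi^*\le\max(\lambda_1,|\lambda_d|)$. On the attractors of Theorem 3, the exact value of $\chi$ is expressed through the Green function rather than through the exponents.

Two questions remain. The kernels of Proposition 1 come from an existence theorem, and we do not know how to learn them efficiently from an ensemble. The proofs are also finite-dimensional, so they cover discretized fluid models but not the partial differential equations themselves.

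## Appendix A. The two gauges

We use the harmonic measure of a half-disc. Let $\varphi\le1$ be subharmonic near $\{|\lambda|\le r,\ \operatorname{Im}\lambda\ge0\}$, with $\varphi\le\delta$ on the real diameter for some $\delta\ge0$. Then
$$
\varphi(iy)\le\delta+\frac4\pi\arctan\frac yr\qquad(0\le y<r). \tag{A.1}
$$

**Closed manifolds.** Let $\Omega=M$ and $G=|\operatorname{Im}z|$. This function is convex on $\mathbb C^q$, hence psh on $M_{\mathbb C}$. In a finite analytic atlas, $G(\gamma(x+iy))$ is comparable to $|y|$. After shrinking $M_{\mathbb C}$, this gives the compact sublevel sets and (G1).

For (G2), let $0<|y|\le cr$ with $c$ small. The disc $\lambda\mapsto\gamma(x+\lambda y/|y|)$, $|\lambda|\le2cr$, lies in $\{G<r\}$ and has its real diameter in $M$. By (A.1), $\varphi(\gamma(x+iy))\le C|y|/r$. For $|y|>cr$ the bound follows from $\varphi\le1$.

**Green functions.** We use the following facts from [27, Chapter 5]. The function $G_\Omega$ is the upper envelope of the psh functions on $\mathbb C^d$ that are nonpositive on $\Omega$ and at most $\log^+|z|+O(1)$. It is locally bounded if $\Omega$ is not pluripolar. If it is continuous at the points of $\Omega$, then it is continuous and psh everywhere.

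Assume (G1). Then $G_\Omega$ is continuous and psh, and it tends to infinity with $|z|$. It vanishes exactly on $\Omega$, because real compact sets are polynomially convex.

Let $\varphi$ be as in (G2) and $0<r'<r$. Consider the function equal to $\max(r'\varphi,G_\Omega)$ on $\{G_\Omega<r\}$ and to $G_\Omega$ elsewhere. It coincides with $G_\Omega$ on $\{G_\Omega>r'\}$, so it is psh and belongs to the family defining the envelope. Hence $r'\varphi\le G_\Omega$, which proves (G2).

## Appendix B. Hyperbolic attractors

Let $\Omega\subset\mathbb R^d$ be a hyperbolic attractor as in Theorem 3, with SRB measure $\mu$. We use the standard theory [28, 29]. In particular, $\Omega$ contains its local weak unstable manifolds $W^{cu}_{\rm loc}(x)$. These are hypersurfaces of uniform size, tangent to $E^{cu}(x)$ and depending continuously on $x$ in the $C^1$ topology.

**Transverse lines meet $\Omega$ at all scales.** The attractor contains two distinct periodic orbits. Their weak unstable manifolds are disjoint and dense in $\Omega$, and at least one of them misses a given $x\in\Omega$. Hence $x$ is not isolated in $\Omega\cap W^s_{\rm loc}(x)$. By compactness and the local product structure, every $W^s_{\rm loc}(x)$ contains a point of $\Omega$ at distance at least $c$ from $x$.

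Apply this at $\Phi_{-t}x$ and flow forward for time $t$. By bounded distortion along the one-dimensional stable leaves, for every small $r$ there is $y\in\Omega\cap W^s_{\rm loc}(x)$ with $|y-x|$ comparable to $r$. The hypersurface $W^{cu}_{\rm loc}(y)\subset\Omega$ crosses each line through $x$ that makes an angle at least $\pi/4$ with $E^{cu}(x)$. It does so at a distance from $x$ comparable to $r$. Thus such a line meets $\Omega$, near $x$, in a uniformly perfect set, with uniform constants.

Uniformly perfect sets satisfy a capacity density condition [30], which gives Hölder decay of harmonic measure [31]. Consequently, let $\varphi$ be subharmonic and at most $1$ on a disc of fixed radius about $x$ in the complexified line, and nonpositive at the points of $\Omega$. Then
$$
\varphi(z)\le C|z-x|^{\kappa_0}, \tag{B.1}
$$
with uniform constants $C$ and $\kappa_0\in(0,1]$.

**Proof of (G1).** Let $\varphi$ be psh and at most $1$ on the unit neighbourhood of $\Omega$ in $\mathbb C^d$, and nonpositive on $\Omega$. Choose real orthonormal coordinates $(z',z_d)$ centred at $x\in\Omega$, with $E^{cu}(x)=\{z_d=0\}$. Let $z$ be a point with $|z|=\delta$ small.

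For real $x'$ with $|x'|\le2\sqrt\delta$, the vertical line over $x'$ meets $W^{cu}_{\rm loc}(x)$ at height $O(\sqrt\delta)$. By (B.1), $\varphi(x',z_d)\le C\delta^{\kappa_0/2}$. If $\operatorname{Im}z'\ne0$, apply (A.1) with radius $\sqrt\delta$ to
$$
\lambda\mapsto\varphi\big(\operatorname{Re}z'+\lambda\operatorname{Im}z'/|\operatorname{Im}z'|,\ z_d\big).
$$
In either case we obtain
$$
\varphi(z)\le C\operatorname{dist}(z,\Omega)^{\kappa_0/2}. \tag{B.2}
$$

The set $\Omega$ is not pluripolar. Otherwise there would be a psh function $v\not\equiv-\infty$ on $\mathbb C^d$, equal to $-\infty$ on $\Omega$ and negative on its unit neighbourhood. Applying (B.2) to $1+\varepsilon v$ and letting $\varepsilon\to0$ would give $v=-\infty$ on an open set, which is impossible.

So $G_\Omega\le B$ on the unit neighbourhood for some $B>0$. Applying (B.2) to $\log^+|P|/(B\deg P)$, for each polynomial $P$ in the definition of $G_\Omega$, proves (G1).

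**Proof of (M).** Fix a small $\varepsilon$. By the Gibbs property, the set of $y\in\Omega$ whose orbit stays $\varepsilon$-close to that of $x$ for $|t|\le T$ has measure at least $ce^{-CT}$. For $T=C'\log(1/r)$, hyperbolicity places this set within distance $r^2$ of a bounded orbit segment through $x$. It is then covered by $O(1/r)$ images of $B(x,r)$ under the flow, all of the same measure. This proves (M) and completes the proof of Theorem 3. ∎
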